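\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\pconv}{\overset{p}{\to}}
\newcommand{\dconv}{\overset{d}{\to}}
\renewcommand{\hat}{\widehat}
\def\bb{\bm{b}}\def\be{\bm{e}}\def\bq{\bm{q}}\def\br{\bm{r}}
\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bw{\bm{w}}
\def\bD{\bm{D}}\def\bI{\bm{I}}\def\bP{\bm{P}}\def\bV{\bm{V}}
\def\bW{\bm{W}}\def\bX{\bm{X}}\def\bY{\bm{Y}}\def\bZ{\bm{Z}}
\def\bbeta{\bm{\beta}}\def\btheta{\bm{\theta}}\def\bxi{\bm{\xi}}
\def\bzeta{\bm{\zeta}}\def\bomega{\bm{\omega}}
\def\bSigma{\bm{\Sigma}}\def\bOmega{\bm{\Omega}}
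\allowdisplaybreaks

\begin{document}

\title{A Change-of-Variables Proof of Exact Coverage in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sawaya, Uematsu, and Imaizumi showed that their moment-adjusted confidence intervals for generalized linear models have asymptotically exact coverage when the dimension is proportional to the sample size. We give a short, self-contained proof. After a small random perturbation, the estimator has an explicit density. A change of variables in this density shows that the fitted values, corrected by a multiple of the residuals, are dominated in law by a Gaussian vector. The state evolution system then reduces to two score equations, and one monotonicity argument gives the limits of both the estimator and the plug-in parameters. We use no approximate message passing, Gaussian min-max theorem, leave-one-out expansion, or limiting spectral distribution. The proof covers both regimes of the original theorem under weaker assumptions, which admit Poisson regression.
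\end{abstract}

\maketitle

\section{Introduction}

Let a Gaussian feature vector $\bX\in\R^p$ and a response $Y$ obey the generalized linear model (GLM)
\begin{align}\label{eq:model}
\E[Y\mid\bX]=g(\bX^\top\bbeta),
\end{align}
with a known nondecreasing inverse link $g$ and unknown coefficients $\bbeta$. We observe $n$ independent copies in the \textit{proportional regime}
\begin{align}\label{eq:regime}
n\to\infty,\qquad p/n\to\kappa\in(0,\infty).
\end{align}
Here likelihood-type estimators have a multiplicative bias and an inflated variance. Both are determined by three scalar equations, the \textit{state evolution (SE) system}, which involve the unknown signal strength \cite{SC19}. Sawaya, Uematsu, and Imaizumi \cite{SUI23} estimate the signal strength from moments of $Y$, solve the resulting system, and use the solution to adjust confidence intervals. Their main theorem (Theorem 2, together with its distributional form, Proposition 4) states that the coverage is asymptotically exact.

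The hard part is to connect the estimator with the SE system. In \cite{SUI23}, this is done by invoking the state evolution theorem for approximate message passing (AMP), showing through a Hermite expansion that successive iterates merge, and passing from the iterates to the estimator. The plug-in step requires a separate argument.

In this paper, we read the SE system as saying that two score equations hold and that a certain variable is standard Gaussian. The estimator satisfies the score equations by definition, so only the Gaussianity needs proof. Our contributions are the following.
\begin{itemize}
\item We obtain the Gaussianity from a finite-sample density bound, valid for every smooth convex loss (Lemma \ref{lem:dom}). Its proof consists of two changes of variables, the Cauchy--Binet formula, and completing a square.
\item We treat the estimator and the plug-in parameters by a single stability lemma (Lemma \ref{lem:stab}), since each solves the SE system for a slightly perturbed law. That lemma needs no compactness, so the boundedness of the estimator, assumed in \cite{SUI23}, is no longer required.
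\end{itemize}

\subsection{Related Works and Comparison}

SE systems for convex estimators have been derived by (i) AMP \cite{DM16,SC19,FVRS22}, (ii) the convex Gaussian min-max theorem (CGMT) \cite{TAH18,SAH19,LGC21}, (iii) leave-one-out expansions \cite{EBB13,SC19}, and (iv) the Kac--Rice formula \cite{MBB20,AMS25,MS26}. The approximate Gaussianity of residual-corrected fitted values is familiar from (iii), and \cite{Bel22} proves it by Stein-type formulae. Table \ref{tab:comparison} lists the ingredients of each route.

Our argument is closest to (iv), since it too bounds the mean of a Hessian determinant. Asgari, Montanari, and Saeed \cite{AMS25} showed that this first-moment approach is sharp for convex losses. The exponential rate of our bound \eqref{eq:det} appears in the variational formula of Montanari and Saeed \cite{MS26}, where it comes from the limiting spectrum of the Hessian. What we add is an elementary finite-sample form, in which the determinant is absorbed as a Jacobian and no rate function remains to be analyzed. The earlier methods have a wider scope, including nonsmooth penalties or nonconvex losses.

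\begin{table}[t]
\centering\small
\caption{Routes from the estimator to the SE system.}\label{tab:comparison}
\begin{tabular}{l|p{5.6cm}p{6.4cm}}
\hline
\textbf{Method} & Main input & Remaining work\\
\hline\hline
AMP & state evolution theorem & convergence of the iterates\\
CGMT & Gordon's inequality, minimax theorem & reduction and uniform convergence of an auxiliary problem\\
Leave-one-out & row and column deletion estimates & concentration of resolvent traces\\
Kac--Rice & Kac--Rice formula, Hessian spectrum & minimization of a rate function\\
\textbf{This paper} & Gaussian concentration & Lemmas \ref{lem:dom} and \ref{lem:stab}, local strong convexity\\
\hline
\end{tabular}
\end{table}

Several other steps are borrowed. The density of a linearly perturbed minimizer is the basis of objective perturbation in differential privacy \cite{CMS11}. Lemma \ref{lem:stab} is a stability version of the uniqueness of SE solutions, which \cite{KB25} derives from convexity in $L^2$. The use of local strong convexity without a penalty follows \cite{SCC19}. The passage to single coordinates by rotational invariance is due to \cite{EBB13,ZSC22}. The statistical procedure and the argument for Proposition \ref{prop:moment} are those of \cite{SUI23}.

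\subsection{Corrected Fitted Values: Linear Regression Case}

The following example is only motivation. Consider least squares with $\kappa<1$, noise vector $\bm\varepsilon$, and hat matrix $\bP$. The error of the fitted values is $\bP\bm\varepsilon$, which is correlated with $\bm\varepsilon$. Subtracting a multiple of the residuals gives
\[
\bP\bm\varepsilon-\frac{\kappa}{1-\kappa}(\bI-\bP)\bm\varepsilon=\frac{(\bP-\kappa\bI)\bm\varepsilon}{1-\kappa}.
\]
This vector has a negligible component along $\bm\varepsilon$, and its orthogonal component is rotationally invariant. It therefore resembles a Gaussian vector independent of $\bm\varepsilon$. Lemma \ref{lem:dom} makes the same correction for a general convex loss.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $W_2$ for the $2$-Wasserstein distance. The standard Gaussian density on $\R^k$ is $\phi_k$, and $\Phi$ is the distribution function of $\cN(0,1)$. Scalar functions act on vectors coordinatewise. For $G'=g$ and $\eta>0$, the map $\prox_{\eta G}$ is the inverse of $x\mapsto x+\eta g(x)$; it is a $1$-Lipschitz homeomorphism of $\R$. The constant $C$ does not depend on $n$ and may change between occurrences. We abbreviate ``with probability tending to one'' as w.h.p.

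\section{Preliminary}

\subsection{Generalized Linear Model}

The pairs $(\bX_i,Y_i)$, $i\le n$, are i.i.d.\ and satisfy \eqref{eq:model}, with
\[
\bX_i\sim\cN_p(\bm0,\bSigma),\qquad Y_i=h(\bX_i^\top\bbeta,\varepsilon_i).
\]
Here $\bSigma$ is positive definite, $\varepsilon_i$ is independent of $\bX_i$, and neither $h$ nor the law of $\varepsilon_i$ depends on $n$. Put $\gamma_n^2=\bbeta^\top\bSigma\bbeta$. Let $\tau_j^2=1/(\bSigma^{-1})_{jj}$, which is the conditional variance of the $j$-th feature given the others.

\subsection{Our Goal}

We aim to prove that the interval \eqref{eq:CI} below covers $\beta_j$ with limiting probability $1-\alpha$ under \eqref{eq:regime}. Beyond basic calculus, linear algebra, and probability, we use only the textbook facts in Section \ref{sec:facts}.

\section{Method}

We recall the three steps of the procedure in \cite{SUI23}.

\subsection{Surrogate Estimator and SE System}

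For $\lambda\ge0$, the estimator $\hat\bbeta$ minimizes the convex function
\[
\cL(\bb)=\sum_{i=1}^n\bigl\{G(\bX_i^\top\bb)-Y_i\bX_i^\top\bb\bigr\}+\frac{n\lambda}{2}\|\bb\|^2 .
\]
Let $Q_1,Q_2\sim\cN(0,1)$ and a copy $\varepsilon$ of $\varepsilon_1$ be independent. Write $\bar Y_\varsigma=h(\varsigma Q_1,\varepsilon)$ and $\bar Y=\bar Y_\gamma$, where $\gamma=\lim\gamma_n$. The SE system for $(\mu,\sigma,\eta)\in\R\times(0,\infty)^2$ is
\begin{align}\label{eq:SE}
\begin{cases}
\kappa^2\sigma^2=\eta^2\,\E\bigl[(\bar Y-g(L))^2\bigr],\\
\gamma^2\lambda\mu=\E\bigl[\gamma Q_1(\bar Y-g(L))\bigr],\\
1-\kappa+\lambda\eta=\E\bigl[(1+\eta g'(L))^{-1}\bigr],
\end{cases}
\qquad L=\prox_{\eta G}\bigl(\mu\gamma Q_1+\sqrt\kappa\sigma Q_2+\eta\bar Y\bigr).
\end{align}

\subsection{Moment-Based Estimation}

In the \textit{single-parameter case}, $h$ is known and the unknown is $\vartheta=\gamma$. In the \textit{Gaussian case}, $h(z,\varepsilon)=g(z)+\sigma_e\varepsilon$ with $\varepsilon\sim\cN(0,1)$, and $\vartheta=(\gamma,\sigma_e)$. The estimator $\hat\vartheta$ is a positive root of, respectively,
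\[
\Psi_n(\varsigma)=\frac1n\sum_{i=1}^nY_i-\E g(\varsigma Q_1),\qquad
\Psi_n(\varsigma,\varsigma_e)=\Bigl(\frac1n\sum_{i=1}^nY_i^k-\E\bigl[(g(\varsigma Q_1)+\varsigma_e\varepsilon)^k\bigr]\Bigr)_{k=2,4}.
\]
Let $\Psi$ be the same function with the moments of $\bar Y$ in place of the sample moments.

\subsection{Confidence Interval}

Let $(\hat\mu,\hat\sigma,\hat\eta)$ solve the \textit{plug-in system}, that is, \eqref{eq:SE} with $\hat\vartheta$ in place of $\vartheta$ and, optionally, $p/n$ in place of $\kappa$. Given an estimator $\hat\tau_j$ of $\tau_j$, the interval is
\begin{align}\label{eq:CI}
\mathcal{CI}_{1-\alpha,j}=\Bigl[\frac{\hat\beta_j}{\hat\mu}\pm\Phi^{-1}(1-\alpha/2)\frac{\hat\sigma}{\sqrt n\,\hat\mu\hat\tau_j}\Bigr].
\end{align}

\section{Theory}

The hypotheses of \cite[Theorem 2]{SUI23} imply all the assumptions in this section; see Section \ref{sec:compare}.

\subsection{Limit of Surrogate Estimator}

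\begin{assumption}\label{as:basic}
The following conditions hold.
\begin{itemize}
\item[(B1)] $\gamma_n\to\gamma\in(0,\infty)$, and either {\rm(i)} $\lambda>0$ and $\bSigma=\bI_p$, or {\rm(ii)} $\lambda=0$ and $\kappa<1$.
\item[(B2)] $g$ is nonconstant and continuously differentiable, with $0\le g'(x)\le Ce^{C|x|}$.
\item[(B3)] $\varsigma\mapsto\bar Y_\varsigma$ is a continuous map from $(0,\infty)$ to $L^2$.
\item[(B4)] The system \eqref{eq:SE} has a solution $(\mu,\sigma,\eta)\in(0,\infty)^3$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop:limit}
Under Assumption \ref{as:basic}, $\hat\bbeta$ exists and is unique w.h.p. Moreover, $\btheta=\bSigma^{1/2}\bbeta$ and $\hat\btheta=\bSigma^{1/2}\hat\bbeta$ satisfy
\[
\mu_n:=\hat\btheta^\top\btheta/\gamma_n^2\pconv\mu,\qquad\|\hat\btheta-\mu_n\btheta\|\pconv\sqrt\kappa\,\sigma .
\]
\end{proposition}

\subsection{Consistency of Moment-Based Estimator}

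\begin{assumption}\label{as:ident}
We have $\Psi_n(\hat\vartheta)=0$ w.h.p., and $\inf_{\|\vartheta'-\vartheta\|>\delta}\|\Psi(\vartheta')\|>0$ for every $\delta>0$.
\end{assumption}

\begin{proposition}\label{prop:moment}
Under {\rm(B1)--(B3)} and Assumption \ref{as:ident}, $\hat\vartheta\pconv\vartheta$. If the sample moments in $\Psi_n$ converge almost surely, then so does any sequence of roots of $\Psi_n$.
\end{proposition}

\subsection{Asymptotic Validity of the Confidence Interval}

\begin{assumption}\label{as:plug}
W.h.p., $(\hat\mu,\hat\sigma,\hat\eta)$ is a solution of the plug-in system in $\R\times(0,\infty)^2$. In addition, $\max_j|\hat\tau_j/\tau_j-1|\pconv0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:basic}--\ref{as:plug}, for every sequence $j=j(n)$ with $\sqrt n\tau_j|\beta_j|=O(1)$ and every $\alpha\in(0,1)$,
\[
S_j:=\frac{\sqrt n(\hat\beta_j-\hat\mu\beta_j)}{\hat\sigma/\hat\tau_j}\dconv\cN(0,1),
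\qquad
\pr(\beta_j\in\mathcal{CI}_{1-\alpha,j})\to1-\alpha .
\]
If $\max_j\sqrt n\tau_j|\beta_j|=O(1)$, then also $\max_j\sup_x|\pr(S_j<x)-\Phi(x)|\to0$.
\end{theorem}

Regime (i) allows every $\kappa>0$, and regime (ii) allows every positive definite $\bSigma$.

\section{Conclusion}

We have derived the coverage theorem of \cite{SUI23} from one density bound and one stability lemma. The density bound uses the Gaussian design and the rotational invariance of the penalty, and we make no claim beyond that setting. As in \cite{SUI23}, the solvability of the SE system is assumed. The identifiability condition still excludes logistic regression from Theorem \ref{thm:main}, although Proposition \ref{prop:limit} applies to it.

\appendix

\section{Supporting Information}

\subsection{Relation to the Original Assumptions}\label{sec:compare}

Conditions (B1) and (B4) are among the hypotheses of \cite[Proposition 4 and Theorem 2]{SUI23}. There $g$ is increasing with a Lipschitz derivative, which gives the bounds in (B2). Their condition (A5) is the separation in Assumption \ref{as:ident}, and it rules out a constant $g$. Their $\hat\vartheta$ is a root by definition. They take $h$ Lipschitz in its first argument with $\E h(0,\varepsilon)^2<\infty$, which gives (B3). Their Assumption 3, combined with Proposition \ref{prop:moment}, gives the first part of Assumption \ref{as:plug}. The second part is the uniform consistency of $\hat\tau_j$, in the form used in their proof.

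We do not use their conditions that $\|\hat\bbeta\|=O_p(1)$, that the empirical law of the $\sqrt n\beta_j$ converges, or that the SE solutions are selected from a compact set in which uniqueness holds.

Condition (B3) also admits discrete responses. Let $H=|g(\varsigma Q_1)-g(\varsigma'Q_1)|$. For Bernoulli responses, take $h(z,\varepsilon)=1\{\varepsilon\le g(z)\}$ with $\varepsilon$ uniform on $[0,1]$; then $\|\bar Y_\varsigma-\bar Y_{\varsigma'}\|_2^2=\E H$. For Poisson responses, let $\varepsilon$ be a unit-rate Poisson process and $h(z,\varepsilon)=\varepsilon(g(z))$; the same quantity is then $\E[H+H^2]$. Both tend to zero as $\varsigma'\to\varsigma$ by (B2), which allows $g=\exp$.

\subsection{Standard Facts}\label{sec:facts}

\begin{itemize}
\item[(F1)] If $f:\R^n\to\R$ is $n^{-1/2}$-Lipschitz and $\bzeta\sim\cN_n(\bm0,\bI)$, then $f(\bzeta)$ exceeds its median by more than $\delta$ with probability at most $e^{-n\delta^2/2}$ \cite{Led01}.
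\item[(F2)] Under \eqref{eq:regime}, an $n\times p$ standard Gaussian matrix has norm at most $C\sqrt n$ w.h.p. For $\delta\in(0,1)$, the unit sphere of $\R^p$ has a $\delta$-net of size at most $(3/\delta)^p$ \cite{Ver18}.
\item[(F3)] Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments \cite{Vil09}. Hence empirical laws of square-integrable i.i.d.\ samples converge in $W_2$. Also, by Skorokhod's representation, a $W_2$-convergent sequence of laws can be realized by random vectors that converge in $L^2$.
\end{itemize}

\subsection{Score Form of the SE System}

Given a square-integrable triple $(Z,Y,Q)$ and numbers $a\in\R$ and $s,\rho,\kappa>0$, define $(L,U,R)$ by
\begin{align}\label{eq:LUR}
L=aZ+sU,\qquad U=Q+\sqrt\kappa\,R/\rho,\qquad R=Y-g(L).
\end{align}
Equivalently, $L=\prox_{\eta G}(aZ+sQ+\eta Y)$ with $\eta=\sqrt\kappa s/\rho$. Thus $L,U,R$ are well defined and square-integrable.

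Take the triple $T=(Q_1,\bar Y,Q_2)$ and $(a,s,\rho)=(\mu\gamma,\sqrt\kappa\sigma,\kappa\sigma/\eta)$. Then \eqref{eq:SE} is equivalent to
\begin{align}\label{eq:score}
\|R\|_2=\rho,\qquad\E[ZR]=\lambda a,\qquad\E[UR]=\lambda s .
\end{align}
The first two equations are those of \eqref{eq:SE}. Given the first, Gaussian integration by parts in $Q$ yields
\[
\E[UR]=-s\,\E\frac{g'(L)}{1+\eta g'(L)}+\sqrt\kappa\rho=\frac s\eta\Bigl(\E\frac1{1+\eta g'(L)}-1+\kappa\Bigr),
\]
so the third equations agree as well. We write $(a_*,s_*,\rho_*)$ for the solution of \eqref{eq:score} supplied by (B4).

\subsection{Gaussian Domination}

The next lemma takes the place of the AMP master theorem. The vector $\bq$ in it is the sample version of $Q=U-\sqrt\kappa R/\rho$.

\begin{lemma}\label{lem:dom}
Let $F:\R^n\to\R$ be convex and $C^2$, and let $\nu>0$ and $m\ge2$. Let $\bW\in\R^{n\times m}$ and $\bxi\in\R^m$ be standard Gaussian, and let $\chi$ have the chi distribution with $m$ degrees of freedom, all independent. Let $\bw$ minimize $F(\bW\bw)+\nu\|\bw\|^2/2-\bxi^\top\bw$, and set
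\begin{gather*}
s=\|\bw\|,\qquad\bu=\bW\bw/s,\qquad\br=-\nabla F(s\bu),\qquad\bD=\nabla^2F(s\bu),\\
\rho=\sqrt{1+\|\br\|^2},\qquad t=\chi/\rho,\qquad\bq=\bu-t\br,\qquad M=\rho(\nu+\bu^\top\bD\bu).
\end{gather*}
Then, for every Borel set $A\subset\R^n$ and every $K>0$,
\[
\pr\bigl(\bq\in A,\ \max\{s,t,M\}\le K\bigr)\le\sqrt m\,K^3\int_A\phi_n .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Density of $(s,\bu)$.}
The first-order condition is $\bxi=\nu\bw+\bW^\top\nabla F(\bW\bw)$. By strong convexity, the right side is a $C^1$ diffeomorphism of $\R^m$ as a function of $\bw$. Given $\bW$, the minimizer therefore has density
\[
\phi_m(\nu\bw-\bW^\top\br)\det(\nu\bI_m+\bW^\top\bD\bW).
\]
In particular, $s>0$ almost surely. Multiply by a test function of $(s,\bu)$ and average over $\bW$. By rotational invariance, the result depends on $\bw$ only through $s$. We may thus take $\bw=s\be_1$ and $\bW=(\bu,\bV)$, where $\bV$ has $k=m-1$ columns.

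The determinant of a positive definite matrix is at most its first diagonal entry times the complementary minor. Hence, in polar coordinates, the density of $(s,\bu)$ is at most
\begin{align}\label{eq:density}
\omega_ms^k\,\phi_n(\bu)\,\phi_1(\nu s-\bu^\top\br)\,(\nu+\bu^\top\bD\bu)\;
\E_{\bV}\bigl[\phi_k(\bV^\top\br)\det(\nu\bI_k+\bV^\top\bD\bV)\bigr].
\end{align}
Here $\omega_m=2\pi^{m/2}/\Gamma(m/2)$ is the area of the unit sphere, and $\br,\bD$ depend only on $(s,\bu)$.

\textbf{Step 2: The determinant.}
The standard Gaussian density of $\bV$, multiplied by $\phi_k(\bV^\top\br)$, equals $(2\pi)^{-k/2}\rho^{-k}$ times the density of a matrix $\tilde\bV$ with i.i.d.\ $\cN_n(\bm0,\bOmega)$ columns, where $\bOmega=(\bI+\br\br^\top)^{-1}\preceq\bI$. Let $d_1,\dots,d_n\ge0$ be the eigenvalues of $\bOmega^{1/2}\bD\bOmega^{1/2}$.

The squared determinant of a $j\times j$ standard Gaussian matrix has mean $j!$. By the Cauchy--Binet formula, each principal $j\times j$ minor of $\tilde\bV^\top\bD\tilde\bV$ then has mean $j!\sum_{|I|=j}\prod_{i\in I}d_i$. Expanding in principal minors gives, for every $x>0$,
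\begin{align}\label{eq:det}
\E\det(\nu\bI_k+\tilde\bV^\top\bD\tilde\bV)
=k!\sum_{j=0}^k\frac{\nu^{k-j}}{(k-j)!}\sum_{|I|=j}\prod_{i\in I}d_i
\le k!\,x^{-k}e^{\nu x}\det(\bI_n+x\bD).
\end{align}
For the inequality, note that the double sum is the coefficient of $x^k$ in $e^{\nu x}\prod_i(1+xd_i)$, a series with nonnegative coefficients. Moreover, $\prod_i(1+xd_i)=\det(\bI+x\bD^{1/2}\bOmega\bD^{1/2})\le\det(\bI+x\bD)$.

\textbf{Step 3: Change of variables.}
Given $(s,\bu)$, the density of $t$ is $\omega_m(2\pi)^{-m/2}\rho^{k+1}t^ke^{-\rho^2t^2/2}$. Multiply this by \eqref{eq:density} and use \eqref{eq:det} with $x=st$. The $k$-th powers of $s$, $t$, and $\rho$ cancel. Completing the square gives
\[
\phi_n(\bu)\,\phi_1(\nu s-\bu^\top\br)\,e^{\nu st-\rho^2t^2/2}=\phi_n(\bu-t\br)\,\phi_1(\nu s-\bu^\top\br-t).
\]
Since $\phi_1\le(2\pi)^{-1/2}$, the density of $(s,t,\bu)$ is at most
\[
B_m\,M\,\phi_n(\bu-t\br)\det(\bI_n+st\bD),\qquad B_m=k!\,\omega_m^2(2\pi)^{-m}.
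\]
By the duplication formula for $\Gamma$, we have $B_m=\sqrt{2/\pi}\,\E\chi\le\sqrt m$.

For fixed $(s,t)$, the map $\bu\mapsto\bq=\bu+t\nabla F(s\bu)$ is a diffeomorphism of $\R^n$, and its Jacobian is exactly $\det(\bI_n+st\bD)$. Bound $M$ by $K$, change variables to $\bq\in A$, and integrate over $(s,t)\in(0,K]^2$.
\end{proof}

\section{Proofs of Main Results}

Lemma \ref{lem:stab} concerns deterministic sequences of laws and parameters. We apply it to random ones, with convergence in probability, by passing to almost surely convergent subsequences.

\begin{proof}[Proof of Proposition \ref{prop:limit}]
In both regimes of (B1), whitening and rotating the features preserves the form of $\cL$. We may thus assume that $\bSigma=\bI_p$ and $\bbeta=\gamma_n\be_1$. The $n\times p$ design matrix is then $\bX=(\bZ,\bW)$, where $\bW$ has $m=p-1$ columns and is independent of $(\bZ,\bY)$.

Take $\bxi$ and $\chi$ as in Lemma \ref{lem:dom}, independent of the data. Put $\nu=n\lambda+n^{3/4}$, and let $\tilde\bb=(a,\bw)$ minimize
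\begin{align}\label{eq:perturbed}
\cL(a,\bw)+\tfrac12n^{3/4}(a^2+\|\bw\|^2)-\bxi^\top\bw .
\end{align}
Given $(\bZ,\bY)$, the vector $\bw$ is the minimizer in Lemma \ref{lem:dom} for
\[
F(\bv)=\min_{x\in\R}\Bigl[\sum_{i=1}^n\bigl\{G(xZ_i+v_i)-Y_i(xZ_i+v_i)\bigr\}+\frac\nu2x^2\Bigr].
\]
This function is convex, and it is $C^2$ by the implicit function theorem. In the notation of that lemma,
\[
\bX\tilde\bb=a\bZ+s\bu,\qquad\br=\bY-g(\bX\tilde\bb),\qquad\bD\preceq\mathrm{diag}\bigl(g'(\bX\tilde\bb)\bigr),
\]
where the last relation holds because $\bD$ is a Schur complement of the Hessian in $(x,\bv)$.

\textbf{Step 1: Gaussianity.}
W.h.p., $\|\bX\|+\|\bY\|+\|\bxi\|+\chi\le C\sqrt n$. On this event, the gradient of \eqref{eq:perturbed} at the origin has norm at most $Cn$. Strong convexity gives $\|\tilde\bb\|\le Cn^{1/4}$, and so $\|\bX\tilde\bb\|\le Cn^{3/4}$. Since $\|\bu\|\le\|\bX\|$ and $t\le\chi$, (B2) yields $\max\{s,t,M\}\le K:=\exp(Cn^{3/4})$.

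Let $\Lambda(\bv)$ be the $W_2$ distance from the empirical law of $(Z_i,Y_i,v_i)_{i\le n}$ to the law of $T=(Q_1,\bar Y,Q_2)$. This function is $n^{-1/2}$-Lipschitz. For an independent $\bzeta\sim\cN_n(\bm0,\bI)$, we have $\Lambda(\bzeta)\pconv0$ by (F3). Indeed, the triples $(Z_i,h(\gamma Z_i,\varepsilon_i),\zeta_i)$ are i.i.d.\ copies of $T$, and $\|Y_i-h(\gamma Z_i,\varepsilon_i)\|_2\to0$ by (B3).

Fix $\delta>0$. The conditional median of $\Lambda(\bzeta)$ given $(\bZ,\bY)$ is at most $\delta$ w.h.p. Apply Lemma \ref{lem:dom} conditionally with $A=\{\Lambda>2\delta\}$, and use (F1):
\[
\pr(\Lambda(\bq)>2\delta)\le\sqrt m\,K^3e^{-n\delta^2/2}+o(1)\to0 .
\]

\textbf{Step 2: Score equations.}
Let $T_n$ be $(Z_i,Y_i,q_i)$ at a uniformly chosen index $i$, so that its law tends to that of $T$ by Step 1. Then \eqref{eq:LUR} holds for $T_n$ with
\[
(a_n,s_n,\rho_n,\kappa_n)=(a,\,s,\,\rho/\sqrt n,\,\chi^2/n),\qquad(L_n,U_n,R_n)=(\bX_i^\top\tilde\bb,\,u_i,\,r_i).
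\]
We have $\kappa_n\pconv\kappa$ and $\lambda_n:=\nu/n\to\lambda$. The definition of $\rho$ and the first-order conditions for \eqref{eq:perturbed} give
\[
\rho_n^2=\frac{\|\br\|^2}n+\frac1n,\qquad\frac{\bZ^\top\br}n=\lambda_na,\qquad
\Bigl|\frac{\bu^\top\br}n-\lambda_ns\Bigr|\le\frac{\|\bxi\|}n\pconv0 .
\]
By Lemma \ref{lem:stab}, $(a,s)\pconv(\mu\gamma,\sqrt\kappa\sigma)$, and the empirical law of $\bX\tilde\bb$ converges weakly, in probability, to the law of $L$.

\textbf{Step 3: Removing the perturbation.}
We now have $\|\nabla\cL(\tilde\bb)\|\le n^{3/4}\|\tilde\bb\|+\|\bxi\|=o_p(n)$. It suffices to find $c>0$ such that, w.h.p., $\nabla^2\cL\succeq cn\bI$ on the ball of radius $c$ around $\tilde\bb$. On that ball we then have
\[
\cL(\bb)-\cL(\tilde\bb)\ge\tfrac12cn\|\bb-\tilde\bb\|^2-o_p(n)\|\bb-\tilde\bb\|.
\]
By convexity, $\cL$ has a unique minimizer w.h.p., at distance $o_p(1)$ from $\tilde\bb$, and the proposition follows.

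For $\lambda>0$, take $c=\lambda$. For $\lambda=0$, the third equation of \eqref{eq:SE} gives
\[
\kappa=\E\frac{\eta g'(L)}{1+\eta g'(L)}<\pr(g'(L)>0).
\]
Hence, for some $\delta>0$, the open set $J=\{x:\min_{[x-\delta,x+\delta]}g'>\delta\}$ satisfies $\pr(L\in J)>\kappa+2\delta$. By Step 2, at least $p+2\delta n$ coordinates of $\bX\tilde\bb$ lie in $J$ w.h.p. If $\|\bb-\tilde\bb\|\le c$ and $c$ is small, at most $Cc^2n/\delta^2\le\delta n$ coordinates of $\bX(\bb-\tilde\bb)$ exceed $\delta$ in absolute value. Thus $\nabla^2\cL(\bb)\succeq\delta\bX_I^\top\bX_I$ for some set $I$ of at least $p+\delta n$ rows.

It remains to find $\delta_1>0$ such that, w.h.p., $\|\bX_I\bv\|\ge\delta_1\sqrt n$ for all $I$ with $|I|\ge p+\delta n$ and all unit vectors $\bv$. If this fails and $\|\bX\|\le C\sqrt n$, then $\|\bX_I\bv\|\le C\delta_1\sqrt n$ for some such $I$ and some $\bv$ in a fixed $\delta_1$-net. For each pair $(I,\bv)$, the vector $\bX_I\bv$ is standard Gaussian in dimension $|I|\ge\delta n$. The volume of the ball therefore bounds the probability by $(C\delta_1)^{|I|}$, with $C$ independent of $\delta_1$. By (F2), the union bound is $2^n(3/\delta_1)^p(C\delta_1)^{p+\delta n}$, which tends to zero for small $\delta_1$.
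\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
The difference $\Psi_n-\Psi$ does not depend on its argument, since it consists of sample moments minus moments of $\bar Y$. The $Y_i$ are i.i.d.\ copies of $\bar Y_{\gamma_n}$, whose first two moments converge to those of $\bar Y$ by (B3). In the Gaussian case all moments converge, by (B2) and dominated convergence. Chebyshev's inequality gives $\Psi_n-\Psi\pconv0$. At a root of $\Psi_n$ we have $\|\Psi(\hat\vartheta)\|=\|\Psi_n-\Psi\|$, so both claims follow from Assumption \ref{as:ident}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The plug-in system is \eqref{eq:score} for the triple $(Q_1,\hat Y,Q_2)$. Here $\hat Y$ is $\bar Y_{\hat\gamma}$, or $g(\hat\gamma Q_1)+\hat\sigma_e\varepsilon$ in the Gaussian case, with $\hat\vartheta$ held fixed. Proposition \ref{prop:moment} and (B3) give $\|\hat Y-\bar Y\|_2\pconv0$. Lemma \ref{lem:stab} then yields $\hat\mu\hat\gamma\pconv\mu\gamma$ and $\hat\sigma\pconv\sigma$, and so $\hat\mu\pconv\mu$.

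Set $\hat\bbeta=\bm0$ when $\cL$ has no unique minimizer, an event of vanishing probability. The law of $\hat\btheta$ is invariant under orthogonal maps fixing $\btheta$. Hence $\hat\btheta=\mu_n\btheta+\|\hat\btheta-\mu_n\btheta\|\bomega$, with $\bomega$ uniform on the unit sphere of $\btheta^\perp$. Taking the inner product with the unit vector $\bv_j=\tau_j\bSigma^{-1/2}\be_j$ gives
\[
\sqrt n\tau_j(\hat\beta_j-\hat\mu\beta_j)=(\mu_n-\hat\mu)\sqrt n\tau_j\beta_j+\|\hat\btheta-\mu_n\btheta\|\sqrt n\,\bv_j^\top\bomega .
\]
The first term is $o_p(1)$ by Proposition \ref{prop:limit}. The projection of $\bv_j$ on $\btheta^\perp$ has squared norm $1-\tau_j^2\beta_j^2/\gamma_n^2\to1$. Writing $\bomega$ as a normalized Gaussian vector shows that $\sqrt p\,\bv_j^\top\bomega\dconv\cN(0,1)$. By Proposition \ref{prop:limit} and Slutsky's lemma, the second term tends to $\cN(0,\sigma^2)$, and so $S_j\dconv\cN(0,1)$.

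W.h.p.\ $\hat\mu>0$, in which case $\beta_j\in\mathcal{CI}_{1-\alpha,j}$ exactly when $|S_j|\le\Phi^{-1}(1-\alpha/2)$. This gives the coverage. For the uniform statement, apply the first claim to the index $j(n)$ attaining the maximum. Weak convergence to the continuous distribution function $\Phi$ is uniform in $x$.
\end{proof}

\section{Technical Lemma}

\begin{lemma}\label{lem:stab}
Suppose Assumption \ref{as:basic} holds. Let $(L,U,R)$ be given by \eqref{eq:LUR} for $T=(Z,Y,Q)=(Q_1,\bar Y,Q_2)$ and $(a_*,s_*,\rho_*,\kappa)$. Let $(L_n,U_n,R_n)$ be given by \eqref{eq:LUR} for a triple $T_n=(Z_n,Y_n,Q_n')$ and numbers $a_n\in\R$ and $s_n,\rho_n,\kappa_n>0$. Assume that the law of $T_n$ tends to that of $T$ in $W_2$, that $\kappa_n\to\kappa$ and $0\le\lambda_n\to\lambda$, and that
\begin{align}\label{eq:approx}
0\le\rho_n-\|R_n\|_2\to0,\qquad\E[Z_nR_n]-\lambda_na_n\to0,\qquad\E[U_nR_n]-\lambda_ns_n\to0 .
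\end{align}
Then $(a_n,s_n,\rho_n)\to(a_*,s_*,\rho_*)$ and $L_n\dconv L$.
\end{lemma}

\begin{proof}
By (F3), we may assume that $T_n\to T$ in $L^2$. Put
\[
N_n=1+|a_n-a_*|+|s_n-s_*|+|\rho_n-\rho_*|,\qquad V_n=R_n/\rho_n,\qquad V=R/\rho_* .
\]
Since $\|V_n\|_2\le1=\|V\|_2$, we have $c_n:=1-\E[V_nV]\ge\|V_n-V\|_2^2/2$. Also, $\|L_n\|_2+\|R_n\|_2=O(N_n)$.

\textbf{Step 1: Monotonicity.}
We have $U_n-U=\sqrt\kappa(V_n-V)+o(1)$ in $L^2$, and $0\le\rho_n(1-\|V_n\|_2^2)\le2(\rho_n-\|R_n\|_2)\to0$. Together with \eqref{eq:score} and \eqref{eq:approx}, these give
\begin{align*}
\E[Z_nR]&=\lambda a_*+o(1),&\E[U_nR]&=\lambda s_*-\sqrt\kappa\rho_*c_n+o(1),\\
\E[ZR_n]&=\lambda_na_n+o(N_n),&\E[UR_n]&=\lambda_ns_n-\sqrt\kappa\rho_nc_n+o(N_n).
\end{align*}
Substituting $L_n=a_nZ_n+s_nU_n$ and $L=a_*Z+s_*U$, we obtain
\[
\E[(L_n-L)(R_n-R)]=\lambda_n\bigl\{(a_n-a_*)^2+(s_n-s_*)^2\bigr\}+\sqrt\kappa\,c_n(s_n\rho_*+s_*\rho_n)+o(N_n).
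\]
The left side equals $-\E\Delta_n+o(N_n)$, where $\Delta_n=(L_n-L)(g(L_n)-g(L))\ge0$. Hence both $\E\Delta_n$ and $c_n(s_n+\rho_n)$ are $o(N_n)$. The latter implies $(s_n+\rho_n)\|V_n-V\|_2=o(N_n)$. Therefore, in $L^2$,
\begin{align}\label{eq:expand}
\begin{split}
L_n-L&=(a_n-a_*)Z+(s_n-s_*)U+o(N_n),\\
g(L)-g(L_n)&=(\rho_n-\rho_*)V+o(N_n).
\end{split}
\end{align}

\textbf{Step 2: Identification.}
Let $(a',s',\rho')$ be any limit point of the bounded sequence $(a_n-a_*,s_n-s_*,\rho_n-\rho_*)/N_n$. Along a subsequence, almost surely,
\[
\frac{\Delta_n}{N_n}\to0,\qquad\frac{L_n-L}{N_n}\to a'Z+s'U,\qquad\frac{g(L)-g(L_n)}{N_n}\to\rho'V .
\]
At a sample point where $\rho'V\ne0$, the first and third limits force $L_n\to L$. Then $g(L_n)\to g(L)$, which contradicts the third limit because $N_n\ge1$. Since $\|V\|_2=1$, we get $\rho'=0$.

Similarly, where $a'Z+s'U\neq0$, the first two limits force $g(L_n)\to g(L)$. If also $g'(L)>0$, monotonicity gives $L_n\to L$, which contradicts the second limit. Thus $a'Z+s'U=0$ almost surely on $\{g'(L)>0\}$.

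Given $(Z,Y)$, each of $L$ and $U=(L-a_*Z)/s_*$ is the image of the independent Gaussian $Q$ under a homeomorphism of $\R$. Since $g$ is nonconstant, $\{g'(L)>0\}$ has positive probability. On the other hand, $\{a'Z+s'U=0\}$ is null unless $a'=s'=0$. So every limit point is zero, which means that $N_n\to1$. Finally, \eqref{eq:expand} gives $L_n\to L$ in $L^2$.
\end{proof}

\end{document}
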